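\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nn}{\mathcal N}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\avg}{\mathop{\rlap{$\,-$}\!\int}\nolimits}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} {\it #2}\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title{Unbounded Planar Minimizers of Quasiconvex Bulk and\\ Surface Energies with subquadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For every $1<p<2$ and a suitable large $N=N(p)$, we construct a smooth, coercive, uniformly strictly quasiconvex integrand with $p$-growth on $\R^{N\times2}$, and a smooth boundary datum on the unit disc, for which every minimizer is unbounded. The singularity survives all small perturbations of the datum and of the integrand, even those depending measurably on the position. It therefore occurs in every minimal configuration with this datum of the associated two-phase energies of small contrast, whatever the anisotropic surface energy.
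\end{abstract}

\section{Introduction and statements}

This paper concerns the equilibria of a two-phase body which occupies a bounded open set $\Omega\subset\R^n$ and has energy
\begin{equation}\label{I}
\mathcal I(v,A):=\int_\Omega\big(F(Dv)+\one_AG(Dv)\big)\,dx+\int_{\Omega\cap\partial^*A}\Phi(x,\nu_A(x))\,d\mathcal H^{n-1}.
\end{equation}
Here $v\in W^{1,p}(\Omega;\R^N)$ with $p>1$, and $A$ has finite perimeter. The surface density $\Phi$ is lower semicontinuous, it is convex and positively one-homogeneous in the second variable, and $\Lambda^{-1}\le\Phi\le\Lambda$ on unit vectors. Put
\[
\jp\xi:=(1+|\xi|^2)^{1/2},\qquad \Psi_\xi(\eta):=(1+|\xi|^2+|\eta|^2)^{\frac{p-2}2}|\eta|^2 .
\]
The bulk densities are of class $C^2$, have $p$-growth and are uniformly strictly quasiconvex. That is, there are $\ell_1,\ell_2,L_1,L_2>0$ such that
\begin{gather}
0\le F(\xi)\le L_1\jp\xi^p,\label{F1}\tag{$F1$}\\
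\int_\Omega F(\xi+D\varphi)\,dx\ge\int_\Omega\big(F(\xi)+\ell_1\Psi_\xi(D\varphi)\big)\,dx,\label{F2}\tag{$F2$}\\
0\le G(\xi)\le L_2\jp\xi^p,\label{G1}\tag{$G1$}\\
\int_\Omega G(\xi+D\varphi)\,dx\ge\int_\Omega\big(G(\xi)+\ell_2\Psi_\xi(D\varphi)\big)\,dx,\label{G2}\tag{$G2$}
\end{gather}
for all $\xi\in\R^{N\times n}$ and $\varphi\in C^1_0(\Omega;\R^N)$.\footnote{In \cite{CEL2} these conditions are printed without the term $|\xi|^2$ in $\Psi_\xi$. For $p<2$ this term is needed, since otherwise \eqref{F2} forces quadratic growth along rank-one lines.} A pair $(u,E)$ is a local minimizer if its energy cannot be lowered by changing $u$ and $E$ in a compact subset of $\Omega$.

In the scalar case the theory goes back to Ambrosio and Buttazzo \cite{AB} and Lin \cite{Lin}; see \cite{CFP} for convex densities with $p$-growth. There $u$ is H\"older continuous, and the study of the interface starts from the bound
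\begin{equation}\label{morrey}
\int_{B_r(x_0)}|Du|^p\,dx\le Cr^{n-1}.
\end{equation}
In the vectorial quasiconvex case, $u$ is of class $C^{1,\alpha}$ on an open set of full measure. This was proved by Carozza, Fonseca and Passarelli di Napoli \cite{CFP1} for $p=2$, and by Carozza, Esposito and Lamberti for $p\ge2$ in \cite{CEL1} and for $1<p<2$ in \cite{CEL2}. The exponent obtained there improves under the closeness condition
\begin{equation}\label{H}\tag{H}
L_2<\ell_1+\ell_2 .
\end{equation}
These results extend the one-phase theorems of \cite{Ev,AF,CFM}; see \cite{DKMS} for the size of the one-phase singular set. They leave open how bad the singularities can be.

In the plane one expects at least continuity. If $n=2$ and $p\ge2$, minimizers are H\"older continuous everywhere, by higher integrability of the gradient \cite{Gi}. If $p<2$, the same holds for a convex one-phase energy with $D^2F$ comparable to $\jp\xi^{p-2}\,\mathrm{Id}$, because then $\jp{Du}^{(p-2)/2}Du\in W^{1,2}_{loc}$. Singular minimizers of smooth uniformly convex integrals need $n\ge3$ \cite{MS,SY}, and the unbounded ones of \v Sver\'ak and Yan \cite{SY} need $n\ge5$. The irregular planar maps of M\"uller and \v Sver\'ak \cite{MuS} are not minimizers. The first singular minimizer of a smooth strongly polyconvex integral in the plane was found recently by Guerra and Tione \cite{GT}, and it is Lipschitz. Polyconvexity cannot help when $p<2$, since polyconvex functions with subquadratic growth are convex. As far as we know, it was open whether planar minimizers under \eqref{F1} and \eqref{F2} must be continuous when $p<2$.

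We show that they need not even be bounded, and that this behavior is stable. The first statement has no surface term.

\begin{Thm}\label{main}
Let $1<p<2$ and let $B_1\subset\R^2$ be the unit disc. There exist $N\in\mathbb N$, $F\in C^\infty(\R^{N\times2})$, $u_0\in C^\infty(\partial B_1;\R^N)$ and $\varepsilon,\gamma,c>0$ with the following properties.
\begin{itemize}
\item[(i)] $F$ satisfies \eqref{F1} and \eqref{F2}, with $\ell_1>\varepsilon$. Moreover $F(\xi)\ge c\jp\xi^p$, and $|D^kF(\xi)|\le C_k\jp\xi^{p-k}$ for every $k$.
\item[(ii)] Let $f(x,\xi)$ be a Carath\'eodory function with $|f(x,\xi)-F(\xi)|\le\varepsilon\jp\xi^p$, for instance $f=F$. Let $u\in W^{1,p}(B_1;\R^N)$ minimize $\int_{B_1}f(x,Dv)\,dx$ in $u+W^{1,p}_0$, and assume $\|u-u_0\|_{W^{1-1/p,p}(\partial B_1)}\le\varepsilon$. Then there is $x_0\in B_{1/4}$ such that
\begin{equation}\label{blow}
\inf_{b\in\R^N}\avg_{B_r(x_0)}|u-b|\,dx\ge c\,r^{-\gamma}\qquad\text{for all }0<r\le\tfrac12 .
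\end{equation}
In particular $u$ is essentially unbounded in every neighborhood of $x_0$.
\end{itemize}
\end{Thm}

Since $f$ may be discontinuous in $x$, the result carries over to \eqref{I}.

\begin{Thm}\label{two}
Let $\Omega=B_1$ and let $p,F,u_0,\varepsilon,\gamma$ be as in Theorem \ref{main}. Let $G$ satisfy \eqref{G1} and \eqref{G2} with $L_2\le\varepsilon$, so that \eqref{H} holds, and let $\Phi$ be any surface density as above. If $(u,E)$ is a local minimizer of $\mathcal I$ with $\|u-u_0\|_{W^{1-1/p,p}(\partial B_1)}\le\varepsilon$, then \eqref{blow} holds at some $x_0\in B_{1/4}$, and \eqref{morrey} fails there. If in addition $G(\xi)\ge\ell|\xi|^p$ for some $\ell>0$, then $|B_r(x_0)\setminus E|>0$ for all $0<r\le\frac12$, however large the surface tension is.
\end{Thm}

Minimizers of $\int F(Dv)$ and of $\mathcal I$ with prescribed boundary values exist by the direct method (see \cite{CEL1} for the latter). Our $N$ is large and our $\gamma$ is small. We make no claim for small values of $N$.

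The model singularity is the spiral
\[
u_*(re^{i\theta})=\big(r^{\alpha+i}e^{i(2k+1)\theta}\big)_{-M\le k<M},
\]
with $M$ large and $\alpha<0$ small. Its gradient lies in a three-dimensional cone $K$. The main point is a rigidity estimate for $K$ in $L^p$ (Proposition \ref{rig}), in a range of exponents where Jacobians cannot be used. We derive it from a cancellation property of singular integrals along a measurable field of directions (Proposition \ref{dir}). This property is closely related to the bounds of Demeter \cite{De} and Demeter and Di Plinio \cite{DD} for maximal directional singular integrals; we prove the version we need by a $TT^*$ argument.

Rigidity then yields a quasiconvex integrand that vanishes on $K$ outside the unit ball. The use of envelopes and singular integrals to produce quasiconvex functions of slow growth goes back to \cite{Sv,Mu,Zh}, and the integrand of \cite{GT} also vanishes along its singular map. Stability comes from a blow-up argument around $u_*$, in the spirit of \cite{AA}, which gives a decay estimate for an excess (Proposition \ref{decay}).

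\section{Preliminaries}

From now on $n=2$ and $1<p<2$. We identify $\R^2$ with $\C$, write $\partial,\bar\partial$ for the Wirtinger derivatives, and set $R(a,b):=\{a<|x|<b\}$. The letters $c,C$ denote positive constants that may change from line to line. We put
\[
\Psi(\eta):=\min\{|\eta|^2,|\eta|^p\},\qquad J(\xi):=\jp\xi^p .
\]
Then $\Psi(\eta+\eta')\le4(\Psi(\eta)+\Psi(\eta'))$. If a linear operator $T$ has norm at most $a$ on both $L^p$ and $L^2$, splitting $f$ at height one gives
\begin{equation}\label{mod}
\int\Psi(Tf)\,dx\le4\max\{a^p,a^2\}\int\Psi(f)\,dx .
\end{equation}
We write $f[\xi;\eta]:=f(\xi+\eta)-f(\xi)-Df(\xi)\eta$. By Taylor's formula and \cite[Lemma 2.1]{AF2}, we have $J[\xi;\eta]\ge c\Psi_\xi(\eta)$, and the bound $|D^2f|\le a\jp\cdot^{p-2}$ implies
\begin{equation}\label{tay}
|f[\xi;\eta]|\le Ca\Psi_\xi(\eta)\le Ca|\eta|^p,\qquad|Df(\xi+\eta)-Df(\xi)|\le Ca|\eta|^{p-1}.
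\end{equation}
We shall use Ne\v cas' inequality \cite{Ne}: on a bounded Lipschitz domain, for $j=0,1$,
\begin{equation}\label{necas}
\|f\|_{W^{-j,p}}\le C\big(\|\nabla f\|_{W^{-j-1,p}}+\|f\|_{W^{-j-1,p}}\big).
\end{equation}
The next lemma follows by filling the hole and applying \cite[Lemma 6.1]{Gi}.

\begin{Lem}\label{hole}
Let $\Theta:[a,b]\to[0,\infty)$ be nondecreasing and let $A,B\ge0$. Assume that
\[
\Theta(s)\le C_0\big(\Theta(t)-\Theta(s)\big)+A+B(t-s)^{-2}\qquad\text{for }a\le s<t\le b .
\]
Then $\Theta(a)\le C\big(A+B(b-a)^{-2}\big)$, with $C=C(C_0)$.
\end{Lem}

\subsection{Singular integrals along variable directions}

Let $S$ be the Fourier multiplier with symbol $e^{i\phi(\zeta)}:=-\zeta/\bar\zeta$. Then $\bar\partial\varphi=-S\partial\varphi$ for every compactly supported $\varphi\in W^{1,p}(\R^2;\C)$.

For $\chi\in C_c^\infty(1,2)$ and $0<\delta\le\frac12$, let $\chi_\delta$ be the $2\pi$-periodic function equal to $\chi(t/\delta)$ on $[0,2\pi)$. Let $\Pi^\chi_{\delta,\vartheta}$ be the multiplier with symbol $\chi_\delta(\vartheta-\phi(\zeta))$. After a rotation and a dilation of one coordinate, this symbol becomes $\chi\big({-2}\delta^{-1}\arctan(\delta\zeta_2/\zeta_1)\big)$, whose $C^3$ norm on the unit circle is at most $C\|\chi\|_{C^3}$. Let $M^\#_{\delta,\vartheta}$ be the sharp maximal operator in the corresponding space variables. Calder\'on--Zygmund theory gives, for $1<q<\infty$ and $f\in L^2$,
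\begin{equation}\label{sector}
\|\Pi^\chi_{\delta,\vartheta}f\|_q\le C_q\|\chi\|_{C^3}\|f\|_q,\qquad
\|M^\#_{\delta,\vartheta}\Pi^\chi_{\delta,\vartheta}f\|_\infty\le C\|\chi\|_{C^3}\|f\|_\infty .
\end{equation}
By the Fefferman--Stein theorem, $\|f\|_q$ is comparable to $\|M^\#_{\delta,\vartheta}f\|_q$ for $f\in L^2$ and $2\le q<\infty$ (see \cite[Chapter IV]{St}). None of these constants depends on $\delta$ or $\vartheta$.

Take $\int\chi=1$, $k\ne0$ and $\delta=1/(2|k|)$. Then $S^k=\delta^{-1}\int_0^{2\pi}e^{ik\vartheta}\Pi^{\tilde\chi}_{\delta,\vartheta}\,d\vartheta$ with $\tilde\chi(t)=e^{-ik\delta t}\chi(t)$. Hence $\|S^k\|_{L^q\to L^q}\le C_q|k|$. Since $S$ is unitary on $L^2$, interpolation gives
\begin{equation}\label{powers}
\|S^k\|_{L^p\to L^p}=o(|k|)\qquad\text{as }|k|\to\infty .
\end{equation}

For $\alpha\in\R$ put $\beta:=\alpha+i$, and define $c_k$ for $k\in\Z$ by
\begin{equation}\label{ck}
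c_0=1,\qquad c_{k+1}=\frac{2k+1+\beta}{2k+1-\beta}\,c_k .
\end{equation}

\begin{Prop}\label{dir}
For every $\epsilon>0$ there is a finitely supported complex sequence $(m_k)_{k\in\Z}$ with the following properties. For all sufficiently small $|\alpha|$,
\begin{equation}\label{dir1}
\Big|\sum_km_kc_{k+j}-1\Big|<\epsilon\qquad\text{for }j=0,1,2 .
\end{equation}
For every $w\in L^p(\R^2;\C)$ and every measurable $\omega:\R^2\to\mathbb S^1$,
\begin{equation}\label{dir2}
\Big\|\sum_km_kS^{-k}(\omega^kw)\Big\|_p\le\epsilon\|w\|_p .
\end{equation}
\end{Prop}

\begin{proof}
By continuity we may take $\alpha=0$. By \eqref{powers} it suffices to find a rapidly decreasing sequence, which can then be truncated.

\step1{The coefficients.}
We have $c_k=\exp\big(2i\sum_{0\le j<|k|}\arctan\frac1{2j+1}\big)$. Thus $|c_k|=1$, and $|k|^{-i}c_k$ has a limit $c_\infty$ as $|k|\to\infty$. Away from the origin, the Fourier transform of $|y|^i$ is a nonzero multiple of $|t|^{-1-i}$. So we can fix a real $\chi\in C_c^\infty(1,2)$ such that
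\[
\Theta:=\frac{c_\infty}{2\pi}\int_\R\hat\chi(y)|y|^i\,dy
\]
has modulus one. The Fourier coefficients of $\chi_\delta$ are $m^\delta_k=\frac\delta{2\pi}\hat\chi(\delta k)$. By convergence of Riemann sums, $\delta^i\sum_km^\delta_kc_{k+j}\to\Theta$ as $\delta\to0$. For $1\le l\le L$ put
\[
\delta_l:=2^{-l}\delta_0,\qquad\kappa_l:=\delta_l^i/\Theta,\qquad T_lw:=\sum_km_k^{\delta_l}S^{-k}(\omega^kw),
\]
and let $m_k:=\frac1L\sum_l\kappa_lm_k^{\delta_l}$. If $\delta_0$ is small, \eqref{dir1} holds for every $L$. It remains to show that $\|\sum_l\kappa_lT_l\|_{L^p\to L^p}=o(L)$, uniformly in $\omega$.

\step2{One angular scale.}
Fix $l$ and drop $\delta_l$ from the subscripts of $\Pi$ and $M^\#$. The value $T_l^*f(x)$ is $\Pi^\chi_\vartheta f(x)$, evaluated at $e^{i\vartheta}=\omega(x)$. The Sobolev inequality in $\vartheta$, on an interval of length $\delta_l$, gives
\begin{equation}\label{sup}
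|T_l^*f|^q\le\frac{C_q}{\delta_l}\int_0^{2\pi}\big(|\Pi^\chi_\vartheta f|^q+|\Pi^{\chi'}_\vartheta f|^q\big)\,d\vartheta .
\end{equation}
Let $\mathcal R$ be a linear operator of norm at most $a$ on $L^2$. Assume that, for $f\in L^2\cap L^\infty$,
\begin{equation}\label{bmo}
\|M^\#_\vartheta\Pi^\psi_\vartheta\mathcal Rf\|_\infty\le C\|f\|_\infty\qquad\text{for all }\vartheta\text{ and }\psi\in\{\chi,\chi'\}.
\end{equation}
Consider the sublinear map $f\mapsto M^\#_\vartheta\Pi^\psi_\vartheta\mathcal Rf(x)$, with the measure $dx\,d\vartheta/\delta_l$ on the target. By Plancherel's theorem it has norm at most $Ca$ on $L^2$, and by \eqref{bmo} it has norm at most $C$ on $L^\infty$. Marcinkiewicz interpolation, the Fefferman--Stein theorem and \eqref{sup} yield
\begin{equation}\label{TR}
\|T_l^*\mathcal Rf\|_q\le C_q\,a^{2/q}\|f\|_q,\qquad2\le q<\infty .
\end{equation}
By \eqref{sector} we may take $\mathcal R=\mathrm{Id}$. By duality,
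\begin{equation}\label{single}
\|T_l\|_{L^q\to L^q}\le C_q,\qquad1<q\le2 .
\end{equation}

\step3{Interaction of different scales.}
Let $\mathcal R_l:=\sum_{j<l}\kappa_jT_j$, which has norm at most $CL$ on $L^2$. We claim that it satisfies \eqref{bmo}, with a constant independent of $L$.

The functions $\chi_{\delta_j}$ have disjoint supports. Hence $g:=\sum_{j<l}\kappa_j\chi_{\delta_j}$ satisfies $|g^{(k)}|\le C_k\delta_l^{-k}$ for all $k\ge0$. The Fourier transform of $\Pi^\psi_\vartheta\mathcal R_lf$ is
\[
\psi(t)\int g\big(\arg\omega(y)-\vartheta+\delta_lt\big)f(y)e^{-iy\cdot\zeta}\,dy,\qquad\delta_lt\equiv\vartheta-\phi(\zeta)\pmod{2\pi}.
\]
Multiply the factor $g(\dots)$ by a fixed cut-off function of $t$, equal to one on $(1,2)$ and supported in $(0,2\pi)$. Expand the product in a Fourier series $\sum_jb_j(y)e^{ijt}$. Then $|b_j|\le C(1+|j|)^{-5}$, and
\[
\Pi^\psi_\vartheta\mathcal R_lf=\sum_j\Pi^{\psi_j}_\vartheta(b_jf),\qquad\psi_j(t):=e^{ijt}\psi(t).
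\]
The claim now follows from \eqref{sector}.

\step4{Conclusion.}
Let $w=\one_E$ with $|E|<\infty$. By \eqref{single}, and by \eqref{TR} with $q=4$,
\[
\Big\|\sum_l\kappa_lT_lw\Big\|_2^2\le\sum_l\|T_lw\|_2^2+2\sum_l\|T_l^*\mathcal R_lw\|_4\|w\|_{4/3}\le CL^{3/2}|E| .
\]
Thus $\sum_l\kappa_lT_l$ has restricted type $(2,2)$ with constant $CL^{3/4}$. By \eqref{single} it has norm at most $CL$ on $L^q$, for a fixed $q\in(1,p)$. The Marcinkiewicz theorem for restricted types \cite[Theorem 1.4.19]{Gr} bounds its norm on $L^p$ by $CL^{1-c}$, with $c=c(p)>0$.
\end{proof}

\section{Rigidity Estimates}

Let $M\ge2$, $-\frac{2-p}4\le\alpha\le0$ and $\beta=\alpha+i$. In this section constants may depend on $p$ and $M$, but not on $\alpha$. We take $N=4M$ and regard maps into $\R^N$ as families $v=(v_k)_{-M\le k<M}$ of complex functions. The matrix $Dv$ is identified with $(\partial v_k,\bar\partial v_k)_k$. Put
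\[
a_k:=\frac{\beta+2k+1}2,\qquad b_k:=\frac{\beta-2k-1}2,\qquad\Gamma(w,\omega):=\big(a_kw\omega^k,\,b_kw\omega^{k+1}\big)_k,
\]
and define
\[
K:=\{\Gamma(w,\omega):w\in\C,\ \omega\in\mathbb S^1\},\qquad d(\xi):=\dist(\xi,K),\qquad W(\xi):=|\xi|^{p-2}d(\xi)^2 .
\]
The map $u_*$ with components $u_{*,k}=r^\beta e^{i(2k+1)\theta}$ belongs to $W^{1,p}_{loc}(\R^2)$, and
\[
Du_*=\Gamma(r^{\beta-1},e^{2i\theta})\in K,\qquad|Du_*|\ge2r^{\alpha-1}.
\]
The group $\C^*\times\mathbb S^1$ acts on matrices by the similarities
\[
(s,\omega)\cdot(\xi_k^+,\xi_k^-)_k:=(s\omega^k\xi_k^+,\,s\omega^{k+1}\xi_k^-)_k .
\]
The smooth manifold $K\setminus\{0\}$ is the orbit of $\Gamma(1,1)$. Its tangent space at that point is
\[
T=\big\{(a_kX_k,b_kY_k)_k:\ X_k=\zeta+ik\chi,\ Y_k=\zeta+i(k+1)\chi,\ \zeta\in\C,\ \chi\in\R\big\}.
\]

For $A,A'$ in a compact subset of $K\setminus\{0\}$, and for all $\eta$ and $\epsilon>0$, we have
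\begin{gather}
W(A+\eta)\le C\Psi(\eta),\qquad\Psi(d(A+\eta))\le\epsilon\Psi(\eta)+C_\epsilon W(A+\eta),\label{P1}\\
W(A+\eta)\le CW(A'+\eta)+C|A-A'|^p\Psi(\eta),\label{P2}\\
\dist(\eta,T_AK)\le d(A+\eta)\one_{\{|\eta|\le1\}}+C\min\{|\eta|^2,|\eta|\}.\label{P3}
\end{gather}
To get \eqref{P1}, distinguish small and large $\eta$ and use Young's inequality. Inequality \eqref{P3} follows from the smoothness of $K\setminus\{0\}$. For \eqref{P2}, write $A'=g\cdot A$ with $g=(s,\omega)$, so that
\[
W(A+\eta)=|s|^{-p}W(A'+g\cdot\eta),\qquad|g\cdot\eta-\eta|\le C|A-A'||\eta| .
\]
Then use that $W^{1/2}(\xi)=d(|\xi|^{(p-2)/2}\xi)$ is Lipschitz near $A'$ and globally $\frac p2$-H\"older. Finally, H\"older's inequality gives
\begin{equation}\label{hold}
\|d(f)\|_p\le\Big(\int W(f)\,dx\Big)^{1/2}\|f\|_p^{1-p/2}.
\end{equation}

\begin{Prop}\label{rig}
There are $M_1\ge2$ and $\alpha_1>0$, depending only on $p$, such that the following holds if $M\ge M_1$ and $|\alpha|\le\alpha_1$. For every disc $B$ and every $\varphi\in W^{1,p}_0(B;\R^N)$,
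\begin{align}
\int_B|D\varphi|^p\,dx&\le C\int_Bd(\xi+D\varphi)^p\,dx&&\text{for all }\xi\in\R^{N\times2},\label{R1}\\
\int_B\Psi(D\varphi)\,dx&\le C\int_BW(\xi+D\varphi)\,dx&&\text{for }\xi=\Gamma(w_0,\omega_0),\ |w_0|=1.\label{R2}
\end{align}
\end{Prop}

\begin{proof}
We prove both estimates at once. Put $\Nn(f):=\int_{\R^2}|f|^p$ in the first case and $\Nn(f):=\int_{\R^2}\Psi(f)$ in the second. We use \eqref{mod} without further mention. The constants $C_0$ depend only on $p$.

\step1{Reduction to one function.}
Choose measurably a point $\Gamma(w(x),\omega(x))$ of $K$ nearest to $\xi+D\varphi(x)$. Put $A_k:=\avg_Bw\omega^k$ in the first case and $A_k:=w_0\omega_0^k$ in the second. Let $g_k:=\one_B(w\omega^k-A_k)$. Since $D\varphi$ has mean zero, in both cases
\begin{equation}\label{dec}
D\varphi=(a_kg_k,b_kg_{k+1})_k+e,\qquad\Nn(e)\le4\,\Nn\big(\one_Bd(\xi+D\varphi)\big).
\end{equation}
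Write $f\simeq f'$ if $\Nn(f-f')\le C\Nn(e)$. From $\bar\partial\varphi_k=-S\partial\varphi_k$ and \eqref{ck} we obtain
\begin{equation}\label{gk}
g_k\simeq c_kS^kg_0\qquad\text{for }|k|\le M .
\end{equation}
It suffices to prove that $\Nn(g_0)\le C\Nn(e)$. Indeed this gives $\Nn(D\varphi)\le C\Nn(e)$, which proves \eqref{R1}, and also \eqref{R2} in view of \eqref{P1}.

\step2{Second differences.}
Let $j$ be a large integer, to be fixed below. Choose $a,b\in\C$ with
\[
|a|^2+|b|^2=1,\qquad a^2A_{j+2}-2abA_{j+1}+b^2A_j=0 .
\]
In the second case take $(a,b)=(1,\omega_0)/\sqrt2$. Put
\[
Z:=\one_Bw(a\omega-b)^2,\qquad G_k:=a^2g_{k+2}-2abg_{k+1}+b^2g_k .
\]
Then $G_k=Z\omega^k-\one_B\avg_BZ\omega^k$ in the first case and $G_k=Z\omega^k$ in the second. In both cases $G_j=Z\omega^j$. Define
\[
q(z):=(az-b)^2,\qquad q_k(z):=a^2c_{k+2}z^2-2abc_{k+1}z+b^2c_k .
\]
By \eqref{gk}, $G_k\simeq S^kq_k(S)g_0$.

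At a zero of $q$ on $\mathbb S^1$ we have $|q_0|=\frac12|c_2-2c_1+1|$. For $\alpha=0$ this is positive, because $c_1=i$ and $|c_2|=1$. So for small $|\alpha|$ the function $|q|^2+|q_0|^2$ is bounded below on $\mathbb S^1$, uniformly in $(a,b)$. Applying the smooth multipliers $\bar q/(|q|^2+|q_0|^2)$ and $\bar q_0/(|q|^2+|q_0|^2)$, and using $\Nn(G_0)\le4\Nn(Z)$, we get
\begin{equation}\label{r1}
\Nn(g_0)\le C_0\Nn(q(S)g_0)+C_0\Nn(Z)+C\Nn(e).
\end{equation}
The coefficients of $c_j^{-1}q_j-q$ are bounded by $C_0/j$, and $|c_j|\le2$ for small $|\alpha|$. Since $|Z|=|G_j|$, estimate \eqref{powers} gives
\begin{equation}\label{r2}
\Nn(Z)\le C(p,j)\,\Nn(q(S)g_0)+\epsilon_j\Nn(g_0)+C\Nn(e),
\end{equation}
where $\epsilon_j$ depends only on $p$ and $j$ and tends to zero as $j\to\infty$. We fix $j=j(p)$ so large that \eqref{r1} and \eqref{r2} combine into
\begin{equation}\label{r3}
\Nn(g_0)+\Nn(Z)\le C_0\Nn(q(S)g_0)+C\Nn(e).
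\end{equation}

\step3{Use of the high modes.}
Let $(m_k)$ be given by Proposition \ref{dir} for a small $\epsilon$. Take $M_1\ge j+2$ such that $m_k=0$ for $|k|>M_1-2$, and put $Y:=\sum_km_kS^{-k}G_k$. Then $\|Y\|_p\le2\epsilon\|Z\|_p$. Here the averaged part of $G_k$ is handled by applying \eqref{dir2} to the function $Z(y)\one_B$ and the constant direction $\omega(y)$, and then averaging in $y$.

On the other hand $Y\simeq\sum_km_kq_k(S)g_0$. By \eqref{dir1}, the coefficients of $\sum_km_kq_k-q$ are bounded by $\epsilon$. So \eqref{r3} gives
\begin{equation}\label{r4}
\Nn(g_0)+\Nn(Z)\le C_0\epsilon^p\big(\|Z\|_p^p+\Nn(g_0)\big)+C\Nn(e).
\end{equation}
In the first case $\|Z\|_p^p=\Nn(Z)$. In the second case put $t:=|g_0|+|g_1|$. Since $|w||\omega-\omega_0|=|g_1-\omega_0g_0|$ on $B$, we have $|Z|\le t$, and $|Z|\le t^2$ where $t\le\frac12$. Hence
\[
\|Z\|_p^p\le C_0\Nn(t)\le C_0\Nn(g_0)+C\Nn(e).
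\]
In both cases the first term on the right of \eqref{r4} can be absorbed if $\epsilon=\epsilon(p)$ is small. This fixes $M_1$ and then $\alpha_1$.
\end{proof}

From now on $M\ge M_1$ and $|\alpha|\le\alpha_1$. We next localize \eqref{R2} around $u_*$.

\begin{Lem}\label{gard}
Let $\frac18\le r_1<r_2\le4$ and $0<2\varrho<r_2-r_1$. For every $\varphi\in W^{1,p}(R(r_1,r_2);\R^N)$,
\[
\int_{R(r_1+\varrho,r_2-\varrho)}\Psi(D\varphi)\,dx\le C\int_{R(r_1,r_2)}\big(W(Du_*+D\varphi)+\varrho^{-2}|\varphi|^2\big)\,dx .
\]
\end{Lem}

\begin{proof}
Consider concentric discs $B_s\subset B_t\subset R(r_1,r_2)$ with center $x_0$, and let $A:=Du_*(x_0)$. Apply \eqref{R2}, suitably scaled, to the product of $\varphi$ and a cut-off function between the two discs. By \eqref{P1},
\[
\int_{B_s}\Psi(D\varphi)\le C\int_{B_s}W(A+D\varphi)+C\int_{B_t\setminus B_s}\Big(\Psi(D\varphi)+\frac{|\varphi|^2}{(t-s)^2}\Big).
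\]
If $t$ is below a fixed constant, \eqref{P2} allows us to replace $A$ by $Du_*(x)$ and to absorb the error. Lemma \ref{hole} and a covering by discs of radius comparable to $\varrho$ conclude the proof.
\end{proof}

To linearize the inclusion $Dv\in K$ at $u_*$, we put
\[
\mathcal L\varphi(x):=\dist\big(D\varphi(x),T_{Du_*(x)}K\big).
\]
In the coordinates $x=e^{t+i\theta}$, write $\varphi_k=u_{*,k}\psi_k$. Then $D\varphi=(r^{\beta-1},e^{2i\theta})\cdot(a_kX_k,b_kY_k)_k$, where
\begin{equation}\label{XY}
X_k=\psi_k+\frac{(\partial_t-i\partial_\theta)\psi_k}{2a_k},\qquad Y_k=\psi_k+\frac{(\partial_t+i\partial_\theta)\psi_k}{2b_k}.
\end{equation}

\begin{Lem}\label{korn}
If $\mathcal L\varphi=0$ on a ring $R(r_1,r_2)$, then $\varphi=au_*-Du_*\,y+b$ for some $a\in\C$, $y\in\R^2$ and $b\in\R^N$. Moreover, for $\frac18\le\rho\le\frac14$ and $\varphi\in W^{1,p}(R(\rho,1);\R^N)$,
\begin{equation}\label{K}
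\|D\varphi\|_{L^p(R(\rho,1))}\le C\big(\|\mathcal L\varphi\|_{L^p(R(\rho,1))}+\|D\varphi\|_{L^p(R(1/2,1))}\big).
\end{equation}
\end{Lem}

\begin{proof}
Up to errors bounded by $C\mathcal L\varphi$, we have $X_k=\zeta+ik\chi$ and $Y_k=\zeta+i(k+1)\chi$, with a complex function $\zeta$ and a real function $\chi$. By \eqref{XY},
\[
(\partial_t+i\partial_\theta+2b_k)a_kX_k=(\partial_t-i\partial_\theta+2a_k)b_kY_k .
\]
With $m=2k+1$, this reads
\[
i(\partial_t\chi+\chi)m^2+\big(2\partial_t\zeta+(1-\beta)\partial_\theta\chi\big)m+i\beta\big(2\partial_\theta\zeta-\partial_t\chi-\beta\chi\big)=0,
\]
up to an error of norm at most $C\|\mathcal L\varphi\|_p$ in $W^{-1,p}$. Using three values of $k$ we get, with errors of the same kind,
\begin{equation}\label{sys}
\partial_t\chi=-\chi,\qquad2\partial_t\zeta=(\beta-1)\partial_\theta\chi,\qquad2\partial_\theta\zeta=(\beta-1)\chi .
\end{equation}
Cross differentiation gives $\partial_\theta^2\chi=-\chi$, with an error in $W^{-2,p}$.

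If $\mathcal L\varphi=0$, then $\chi$ is a combination of $e^{-t}\cos\theta$ and $e^{-t}\sin\theta$, and it determines $\zeta$ up to a complex constant. The maps $au_*-Du_*\,y$ account for these four real parameters. This proves the first claim.

In general, apply \eqref{necas} to $\partial_\theta\chi$, then to $\chi$, and then to $\zeta$. This gives
\[
\|(\zeta,\chi)\|_p\le C\big(\|\mathcal L\varphi\|_p+\|(\zeta,\chi)\|_{W^{-1,p}}\big).
\]
An affine change of $t$ reduces the domain to a fixed cylinder, so $C$ is uniform in $\rho$ and $\alpha$. Suppose that \eqref{K} fails along a sequence, normalized by $\|D\varphi\|_p=1$. Every weak limit of $(\zeta,\chi)$ solves \eqref{sys} exactly and vanishes on an open set, so it is zero. Then $(\zeta,\chi)\to0$ strongly in $W^{-1,p}$, and hence in $L^p$. This is a contradiction.
\end{proof}

For $v\in W^{1,p}(B_1;\R^N)$ we define the excess
\begin{equation}\label{excess}
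U(v):=\int_{R(1/2,1)}\Psi(Dv-Du_*)\,dx+\int_{B_1}W(Dv)\,dx .
\end{equation}
The next result says that closeness to $u_*$ propagates towards the origin. It needs no minimality.

\begin{Prop}\label{prop}
There are $M\ge M_1$, $\alpha_2\in(0,\alpha_1]$ and $\delta>0$, depending only on $p$, such that if $|\alpha|\le\alpha_2$ and $U(v)\le\delta$, then
\[
\|Dv\|_{L^p(B_1)}\le C,\qquad\int_{R(1/4,1)}\Psi(Dv-Du_*)\,dx\le CU(v).
\]
\end{Prop}

\begin{proof}
Write $U=U(v)\le1$. Let $\varphi$ be $v-u_*$ minus its mean on $R(\frac12,1)$, so that $\|\varphi\|_{W^{1,p}(R(1/2,1))}\le CU^{1/2}$. Let $\pi$ be the projection onto the components $-M_1\le k<M_1$. The constants $C_0$ depend only on $p$, and not on $M$.

\step1{The low modes.}
The set $\pi K$ is the cone associated with $M_1$; let $\widehat W$ be the corresponding function $W$. Each $w\omega^k$ is a Lipschitz function of $(w,w\omega)$. Therefore
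\begin{equation}\label{proj}
|\xi-A|\le C\big(d(\xi)+|\pi(\xi-A)|\big)\qquad\text{for }A\in K .
\end{equation}
Taking $A=0$, we see that either $|\pi\xi|\ge c|\xi|$ or $d(\xi)\ge c|\xi|$. In both cases $\widehat W(\pi\xi)\le CW(\xi)$.

Put $\Theta(t):=\int_{R(t,1)}\Psi(\pi D\varphi)$. We apply to $\pi\varphi$, in this order, Lemma \ref{gard}, the Sobolev--Poincar\'e inequality, \eqref{K} and \eqref{P3}, all with $M_1$ in place of $M$. Since $\min\{|\eta|^2,|\eta|\}^p\le\Psi(\eta)$, we obtain
\begin{equation}\label{super}
\Theta(s)\le(s-t)^{-2}\big(CU+C_0\Theta(t)^{2/p}\big),\qquad\tfrac18\le t<s\le\tfrac14 .
\end{equation}
Let $t_j:=(3-2^{-j})/16$. If $C_0\Theta(t_j)^{2/p}\le CU$ for some $j$, then \eqref{super} with $s=\frac14$ gives $\Theta(\frac14)\le CU$. Otherwise $\Theta(t_{j+1})\le C_04^j\Theta(t_j)^{2/p}$ for all $j$. Since $2/p>1$, this forces $\Theta(t_j)\to0$ when $\Theta(\frac18)$ is small. So there is $\delta_1=\delta_1(p)>0$ such that
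\begin{equation}\label{alt}
\Theta(\tfrac18)\le\delta_1\quad\Longrightarrow\quad\Theta(\tfrac14)\le CU .
\end{equation}

\step2{Choice of $M$.}
Let $\tilde\varphi$ be the product of $\varphi$ and a cut-off function between $B_{1/2}$ and $B_1$. On $B_1$ write
\[
Du_*=\Gamma(w_*,\omega_*),\qquad Du_*+D\tilde\varphi=\Gamma(w,\omega)+e,\qquad|e|=d(Du_*+D\tilde\varphi).
\]
By \eqref{hold}, $\|e\|_p\le CU^{1/2}(1+\|D\tilde\varphi\|_p)$. As in \eqref{gk}, the functions $g_k:=\one_{B_1}(w\omega^k-w_*\omega_*^k)$ satisfy $\|g_k-c_kS^kg_0\|_p\le C\|e\|_p$.

Apply Proposition \ref{dir} with a new $\epsilon\le\frac14$. Take $M$ so large that $m_k=0$ for $|k|>M$, and $\alpha_2$ so small that \eqref{dir1} holds. Estimating $\sum_km_kS^{-k}g_k$ in two ways, we get
\[
(1-\epsilon)\|g_0\|_p\le\epsilon\big(\|g_0\|_p+2\|w_*\|_{L^p(B_1)}\big)+C\|e\|_p .
\]
Thus $\|g_0\|_p\le C_0\epsilon+C\|e\|_p$ and $\|D\tilde\varphi\|_p\le C(1+\|e\|_p)$. For small $U$ it follows that $\|Dv\|_p\le C$ and $\|e\|_p\le CU^{1/2}$. Consequently
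\[
\|\pi D\tilde\varphi\|_p\le C_0\epsilon+CU^{1/2}.
\]
Choose first $\epsilon=\epsilon(p)$, which fixes $M$ and $\alpha_2$, and then $\delta$, so that $\Theta(\frac18)\le\delta_1$. Then \eqref{alt} applies.

\step3{The remaining modes.}
By \eqref{proj} and \eqref{P1}, on $R(\frac14,1)$ we have $\Psi(D\varphi)\le C\Psi(\pi D\varphi)+CW(Dv)$. Integrating this inequality concludes the proof.
\end{proof}

The number $M$ is now fixed. Applying the proposition successively to the maps $2^{j\beta}v(2^{-j}\cdot)$, we find $C_1>1$ such that, for every $j\ge1$,
\begin{equation}\label{chain}
U(v)\le C_1^{-j}\quad\Longrightarrow\quad\int_{R(2^{-j},1)}\Psi(Dv-Du_*)\,dx\le C_1^{\,j}\,U(v).
\end{equation}

\section{Construction of the Bulk Energy}

We first prescribe the Hessian of the integrand along $K$. For $\eta=(a_kX_k,b_kY_k)_k$ put
\begin{gather*}
\lambda_0(\eta):=X_0-Y_{-1},\qquad\lambda_{-1}(\eta):=Y_0+X_{-1}-2X_0,\\
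\lambda_k(\eta):=Y_k-X_0-(k+1)(Y_0-X_0)\qquad\text{for }k\ne0,-1 .
\end{gather*}
These $2M$ complex linear forms vanish on $T$. So, for $\kappa>0$, the quadratic form
\[
Q(\eta):=\sum_k|\lambda_k(\eta)|^2+\kappa\dist(\eta,T)^2
\]
is nonnegative and has kernel $T$.

Every matrix in a conical neighborhood of $K\setminus\{0\}$ can be written uniquely as $\xi=(s,\omega)\cdot(\Gamma(1,1)+\eta)$, with $\eta\perp T$ small. We put $W_0(\xi):=|s|^pQ(\eta)$ near $K$, and interpolate to $|\xi|^p$ by a cut-off function of $|\eta|$. Then $W_0$ is smooth away from the origin, $cW\le W_0\le CW$, and
\begin{equation}\label{W0}
W_0\big((s,\omega)\cdot\xi\big)=|s|^pW_0(\xi),\qquad D^2W_0(\Gamma(1,1))\eta\eta=2Q(\eta).
\end{equation}

\begin{Lem}\label{lin}
One can choose $\alpha\in[-\alpha_2,0)$ and $\kappa,\sigma>0$ so that the following holds. Let $\varphi\in W^{1,p}_{loc}(B_1\setminus\{0\};\R^N)$ solve
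\begin{equation}\label{jac}
\int D^2W_0(Du_*)D\varphi D\phi\,dx=0\qquad\text{for all }\phi\in C_c^\infty(B_1\setminus\{0\};\R^N).
\end{equation}
Assume that $\|\varphi\|_{L^p(R(\rho,1))}$ is bounded by a power of $1/\rho$ as $\rho\to0$, and that
\begin{equation}\label{fin}
\int_{B_1}|Du_*|^{p-2}(\mathcal L\varphi)^2\,dx<\infty .
\end{equation}
Then there are $a\in\C$, $y\in\R^2$ and $b\in\R^N$ such that
\[
|a|+|y|+\sup_{0<|x|<1/2}|x|^{-\alpha-\sigma}\,|\varphi-au_*+Du_*\,y-b|\le C\|\varphi\|_{L^p(R(1/2,1))},
\]
with $C$ independent of $\varphi$.
\end{Lem}

\begin{proof}
Let $\nu:=2-p+p\alpha\in(0,1)$. By \eqref{XY} and \eqref{W0}, \eqref{jac} is the Euler--Lagrange system of
\[
\int e^{\nu t}Q\big((a_kX_k,b_kY_k)_k\big)\,dt\,d\theta .
\]
After division by $e^{\nu t}$, it is a real second order system $\mathcal E(\partial_t,\partial_\theta)\psi=0$ with constant coefficients. We complexify it. We call exponents the zeros $\mu$ of $\det\mathcal E(\mu,il)$, for $l\in\Z$. The multiplicity of an exponent equals the dimension of the space of solutions $e^{\mu t+il\theta}P(t)$ with $P$ polynomial.

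\step1{The exponents for $\alpha=\kappa=0$.}
The forms $\lambda_k$ define a complex first order system for $\psi$. Let $\mathcal A(\mu,l)$ be its symbol on $e^{\mu t+il\theta}$. It is block triangular, and \eqref{XY} shows that its determinant is a nonzero multiple of
\[
\big(\mu^2+(1+\beta)\mu+\beta l^2\big)\prod_{k\ne0,-1}(\mu+\beta-l-2k-1).
\]
In particular the system is elliptic. For $\beta=i$ the first factor has the zeros $0$ and $-1-i$ if $l=0$, and
\[
\tfrac12\Big(-1-i\pm(1-i)\sqrt{2l^2-1}\Big)\qquad\text{if }l\ne0 .
\]
So $\det\mathcal A$ has no zeros with $-1<\re\mu<0$. Counting all $l$, it has exactly $2M+1$ zeros with $\re\mu=0$.

The complexified system $\mathcal E$ is the direct sum of the system with symbol
\[
\mathcal A(-\nu-\bar\mu,l)^*\mathcal A(\mu,l)
\]
and of its conjugate. Since $0<\nu<1$, the first factor is invertible when $-\frac\nu2\le\re\mu\le0$. By ellipticity, each vertical strip contains finitely many exponents. Hence there is $\sigma>0$ such that the exponents in
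\[
\Sigma:=\big\{-\tfrac{2-p}2-\sigma\le\re\mu\le\sigma\big\}
\]
all have real part zero, and have total multiplicity $4M+2$.

\step2{Choice of $\alpha$ and $\kappa$.}
Ellipticity is uniform for small $|\alpha|$ and $\kappa$. So the exponents in $\Sigma$ have $|\mu|+|l|$ uniformly bounded. By Rouch\'e's theorem we can fix $\alpha<0$ and $\kappa>0$, with $|\alpha|<\min\{\sigma,\alpha_2\}$, so that their total multiplicity is still $4M+2$.

The maps $\varphi=au_*+b$ solve \eqref{jac}, because $\mathcal L\varphi=0$. They form a space of dimension $4M+2$, and their exponents $0,-\beta,-\bar\beta$ lie in the interior of $\Sigma$. Therefore they exhaust the solutions with exponents in $\Sigma$.

\step3{Expansion at the origin.}
This is the classical argument of \cite{AN}. By ellipticity $\psi$ is smooth, and it grows at most exponentially as $t\to-\infty$, together with its derivatives. Let $\eta(t)$ be smooth, equal to one for $t\le-\frac12$ and to zero for $t\ge-\frac14$. Then $\mathcal E(\eta\psi)$ has compact support, and each of its derivatives is bounded by $C\|\varphi\|_{L^p(R(1/2,1))}$.

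Take the Laplace transform in $t$ and the Fourier series in $\theta$, and invert $\mathcal E(\mu,il)$. Move the line of integration in the inversion formula from $\re\mu\ll0$ to $\re\mu=\sigma$. We obtain $\eta\psi=\psi'+\psi''$, where
\[
|\psi''|+|\nabla\psi''|\le Ce^{\sigma t}\|\varphi\|_{L^p(R(1/2,1))},
\]
and $\psi'$ is a finite sum of solutions $e^{\mu t+il\theta}P(t)$ with $\re\mu<\sigma$.

Consider the component orthogonal to $T$ of $(a_kX_k,b_kY_k)_k$, computed from $\psi'$. By Step 2, only exponents with $\re\mu<-\frac\nu2$ contribute to it. By \eqref{fin}, it is square integrable against $e^{\nu t}$ near $t=-\infty$. Hence it vanishes. By Lemma \ref{korn}, $\psi'$ corresponds to a map $au_*-Du_*\,y+b$. The bound on $a$ and $y$ follows because $\psi'=-\psi''$ for $t\ge-\frac14$.
\end{proof}

The numbers $\alpha,\kappa,\sigma$ are now fixed, and all constants depend only on $p$. Let $K_1:=K\cap\{|\xi|\ge1\}$.

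\begin{Prop}\label{constr}
There is $F_0\in C^\infty(\R^{N\times2})$ satisfying \eqref{F1}, \eqref{F2} and $|D^kF_0|\le C_k\jp\cdot^{p-k}$ for all $k$, such that $F_0\ge cW$ and
\begin{equation}\label{near}
F_0(\xi)=W_0(\xi)\qquad\text{if }|\xi|\ge1\text{ and }d(\xi)\le c|\xi| .
\end{equation}
In particular $F_0=0$ on $K_1$.
\end{Prop}

\begin{proof}
Let $W_1:=\chi_1W_0+\chi_2$, where $\chi_1,\chi_2\ge0$ are smooth, $\chi_1=0$ near the origin, $\chi_1=1$ for $|\xi|\ge\frac12$, and $\chi_2>0$ exactly for $|\xi|<1$. Then $W_1\ge cW$, the zero set of $W_1$ is $K_1$, and $|D^kW_1|\le C_k\jp\cdot^{p-k}$.

Put $d_1:=\dist(\cdot,K_1)$ and $\mathcal O_\tau:=\{W_1<\tau J\}$. By homogeneity and compactness, $W_1/J$ is small if and only if $d_1/\jp\cdot$ is small. Below, $\varphi\in C^1_0(B_1;\R^N)$ and averages are taken over $B_1$.

\step1{Matrices close to $K_1$.}
By \eqref{R2} and scaling, $\avg W_1(A+D\varphi)\ge c\avg\Psi_A(D\varphi)$ for $A\in K_1$. Let $|\xi-A|\le\epsilon\jp A$ with $\epsilon$ small, and put $f:=W_1(\cdot+\xi-A)-W_1$. Then $|D^2f|\le C\epsilon\jp A^{p-2}$ on the ball of center $A$ and radius $\jp A/4$. By \eqref{tay}, $|Df|\le C(\epsilon\jp A)^{p-1}$ everywhere. Hence
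\[
\big|W_1[\xi;\eta]-W_1(A+\eta)\big|=|f[A;\eta]|\le C\epsilon^{p-1}\Psi_A(\eta).
\]
So we can fix $\tau>0$ such that
\begin{equation}\label{e1}
\avg W_1(\xi+D\varphi)\ge W_1(\xi)+c\avg\Psi_\xi(D\varphi)\qquad\text{for }\xi\in\mathcal O_\tau .
\end{equation}

\step2{Matrices far from $K_1$.}
If $\xi\notin\mathcal O_\tau$, then $\jp\xi\le Cd_1(\xi)\le C\big(d_1(\xi+D\varphi)+|D\varphi|\big)$. Together with \eqref{R1}, this gives
\[
J(\xi)+\avg|D\varphi|^p\le C\avg d_1(\xi+D\varphi)^p .
\]
Since $d_1^p\le\epsilon J+C_\epsilon W_1$ for every $\epsilon>0$, we deduce
\begin{equation}\label{e2}
\avg W_1(\xi+D\varphi)\ge cJ(\xi)+c\avg|D\varphi|^p\qquad\text{for }\xi\notin\mathcal O_\tau .
\end{equation}

\step3{The envelope.}
Define
\[
H(\xi):=\inf_\varphi\avg(W_1-\delta J)(\xi+D\varphi),\qquad F_1:=H+\delta J .
\]
By \eqref{e1}, \eqref{e2} and \eqref{tay}, for small $\delta>0$ we have $F_1=W_1$ on $\mathcal O_\tau$ and $cW_1\le F_1\le W_1$ everywhere. Being finite, $H$ is the quasiconvex envelope of $W_1-\delta J$ (see \cite{KP}). Therefore $F_1$ satisfies \eqref{F2}.

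We claim that $DF_1$ is globally $(p-1)$-H\"older, and argue as in \cite{BKK}. By \eqref{tay} and the definition of $H$,
\[
H(\xi+\eta)+H(\xi-\eta)-2H(\xi)\le C|\eta|^p .
\]
The function $H$ is separately convex, and so it is locally Lipschitz. At a point of differentiability $\xi$, summation over dyadic scales gives $H[\xi;\eta]\le C|\eta|^p$. A separately convex function that vanishes at $0$ and is bounded above by $Cr^p$ for $|\eta|\le2r$ has Lipschitz constant at most $Cr^{p-1}$ for $|\eta|\le r$ (see \cite{BKK}). Applied to $H[\xi;\cdot]$, this proves the claim.

\step4{Smoothing.}
Let $\rho$ be an even mollifier supported in the unit ball. Put
\[
\mathcal F(\xi,r):=\int F_1(\xi+rz)\rho(z)\,dz,\qquad F_2(\xi):=\mathcal F(\xi,\epsilon\jp\xi).
\]
By Step 3, $|\partial_r\mathcal F|\le Cr^{p-1}$, and all second derivatives of $\mathcal F$ are bounded by $Cr^{p-2}$. Moreover $|F_2-F_1|\le C\epsilon^pJ$ and $|D^kF_2|\le C_{k,\epsilon}\jp\cdot^{p-k}$.

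Fix $\xi$, and put $r_0:=\epsilon\jp\xi$ and $f:=F_2-\mathcal F(\cdot,r_0)$. The function $\mathcal F(\cdot,r_0)$ satisfies \eqref{F2} at $\xi$, with a constant independent of $\epsilon\le\frac12$. With $r_1:=\epsilon\jp{\xi+\eta}$ we have
\[
f(\xi+\eta)=\int_{r_0}^{r_1}\partial_r\mathcal F(\xi+\eta,r)\,dr .
\]
If $|\eta|\le\jp\xi/2$, this equals $\partial_r\mathcal F(\xi,r_0)(r_1-r_0)+O(\epsilon r_0^{p-2}|\eta|^2)$, and $r_1-r_0$ is linear in $\eta$ up to $O(\epsilon|\eta|^2/\jp\xi)$. If $|\eta|>\jp\xi/2$, both $f(\xi+\eta)$ and $Df(\xi)\eta$ are $O(\epsilon^p|\eta|^p)$. In both cases
\[
|f[\xi;\eta]|\le C\epsilon^{p-1}\Psi_\xi(\eta).
\]
So $F_2$ satisfies \eqref{F2}, with a constant that is uniform for small $\epsilon$.

Finally, on $\mathcal O_{\tau/2}$ the function $F_2$ involves only values of $W_1$. So there $|D^k(F_2-W_1)|\le C\epsilon\jp\cdot^{p-k}$ for $k\le2$. Let $\chi$ be a smooth cut-off function of $W_1/J$, equal to one on $\mathcal O_{\tau/4}$ and supported in $\mathcal O_{\tau/2}$. By \eqref{tay}, for small $\epsilon$ the function $F_0:=F_2+\chi\,(W_1-F_2)$ still satisfies \eqref{F2}. It equals $W_1$ on $\mathcal O_{\tau/4}$ and is comparable to $J$ elsewhere, so it has all the required properties.
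\end{proof}

Since $F_0\ge0$ and $F_0(Du_*)=0$ in $B_1$, the unbounded map $u_*$ already minimizes $\int_{B_1}F_0(Dv)\,dx$. It remains to show that the singularity is stable.

\section{Decay Estimates}

For $s\in\C$ with $|s|\ge1$, put $F^s(\xi):=|s|^{-p}F_0(s\xi)$. Uniformly in $s$, this function satisfies \eqref{near} and
\begin{equation}\label{Fs}
F^s\ge cW,\qquad|DF^s|\le C\jp\cdot^{p-1}.
\end{equation}
We call $v\in W^{1,p}(B_1;\R^N)$ an \emph{$\epsilon$-minimizer} if, for some such $s$,
\begin{equation}\label{almost}
\int_BF^s(Dv)\,dx\le\int_BF^s(Dv')\,dx+\epsilon\int_B\big(2+|Dv|^p+|Dv'|^p\big)\,dx
\end{equation}
for every disc $B\subset B_1$ and every $v'\in v+W^{1,p}_0(B;\R^N)$.

For $0<\tau\le\frac1{16}$, $a\in\C$ and $y\in\R^2$ with $|a|+|y|\le\frac18$, define
\[
v^{\tau,a,y}(x):=(1+a)^{-1}\tau^{-\beta}v(y+\tau x),\qquad x\in B_4 .
\]
If $v$ is an $\epsilon$-minimizer, then $v^{\tau,a,y}$ satisfies \eqref{almost} in $B_4$ with the same $\epsilon$. The parameter $s$ is replaced by $s(1+a)\tau^{\beta-1}$, which has modulus at least $8$.

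\begin{Prop}\label{decay}
There is $c_*>0$ such that for every $0<\tau\le\frac1{16}$ there is $\bar\lambda=\bar\lambda(\tau)>0$ with the following property. If $0<\lambda\le\bar\lambda$ and $v$ is a $\lambda^3$-minimizer with $U(v)\le\lambda^2$, then there are $a$ and $y$ such that
\[
|a|+|y|\le c_*\lambda,\qquad U(v^{\tau,a,y})\le c_*\tau^{2\sigma}\lambda^2 .
\]
\end{Prop}

\begin{proof}
Fix $\tau$ and suppose that the conclusion fails for maps $v_h$ and numbers $\lambda_h\to0$. Let $s_h$ be the parameters in \eqref{almost}. The constants $C$ below do not depend on $\tau$, and $c_*$ will be chosen at the end.

\step1{Blow-up.}
Let $\varphi_h$ be $(v_h-u_*)/\lambda_h$ minus its mean on $R(\frac12,1)$. By Proposition \ref{prop} and \eqref{chain}, for each $j$ and all large $h$,
\begin{equation}\label{b1}
\|Dv_h\|_{L^p(B_1)}\le C,\qquad\int_{R(2^{-j},1)}\Psi(\lambda_hD\varphi_h)\,dx\le C_1^{\,j}\lambda_h^2 .
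\end{equation}
We have $\Psi(\lambda\eta)\ge\lambda^2\Psi(\eta)$ for $\lambda\le1$. So, along a subsequence, $\varphi_h\to\varphi$ weakly in $W^{1,p}$ and strongly in $L^2$ on each ring $R(2^{-j},1)$. Moreover $\|\varphi\|_{L^p(R(2^{-j},1))}\le C^j$.

By \eqref{P3} and \eqref{b1},
\[
\mathcal L\varphi_h\le\lambda_h^{-1}d(Dv_h)\one_{\{\lambda_h|D\varphi_h|\le1\}}+o(1),
\]
where the last term tends to zero in $L^1_{loc}(B_1\setminus\{0\})$. On the set $\{\lambda_h|D\varphi_h|\le1\}$ we have $|Dv_h|\le2|Du_*|$, and therefore $|Du_*|^{p-2}d(Dv_h)^2\le2W(Dv_h)$. By lower semicontinuity, $\varphi$ satisfies \eqref{fin}.

\step2{The limit solves a linear system.}
Let $\phi\in C_c^\infty(B_1\setminus\{0\};\R^N)$. By \eqref{near} and \eqref{Fs}, on the support of $\phi$,
\[
\big|DF^{s_h}(Du_*+\eta)-D^2W_0(Du_*)\eta\big|\le C(\phi)\Psi(\eta)\qquad\text{for all }\eta .
\]
Test \eqref{almost} with $v'=v_h+\lambda_h\phi$ and divide by $\lambda_h^2$. This gives
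\[
\frac1{\lambda_h}\int_{B_1}\int_0^1DF^{s_h}\big(Du_*+\lambda_h(D\varphi_h+tD\phi)\big)D\phi\,dt\,dx\ge-C(\phi)\lambda_h .
\]
By \eqref{b1} we can pass to the limit and get $\int D^2W_0(Du_*)(D\varphi+\frac12D\phi)D\phi\ge0$. Replacing $\phi$ by $\pm t\phi$ and letting $t\to0$, we obtain \eqref{jac}.

Let $a,y,b$ be given by Lemma \ref{lin}, so that $|a|+|y|\le C$. Put $\tilde v_h:=v_h^{\tau,\lambda_ha,\lambda_hy}$. Up to additive constants,
\[
\lambda_h^{-1}\big(v_h-(1+\lambda_ha)u_*(\cdot-\lambda_hy)\big)\to\varphi-au_*+Du_*\,y-b\qquad\text{in }L^2_{loc}(B_1\setminus\{0\}).
\]
So, after adding a constant to $\tilde v_h$, the map $\tilde\varphi_h:=\tilde v_h-u_*$ satisfies
\begin{equation}\label{b2}
\limsup_{h\to\infty}\frac1{\lambda_h^2}\int_{R(1/4,4)}|\tilde\varphi_h|^2\,dx\le C\tau^{2\sigma}.
\end{equation}

\step3{A Caccioppoli inequality around the singularity.}
We claim that
\begin{equation}\label{cacc}
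U(\tilde v_h)\le C\Xi_h,\qquad\Xi_h:=\int_{R(1/4,4)}|\tilde\varphi_h|^2\,dx+\lambda_h^3\int_{B_4}\big(1+|D\tilde v_h|^p\big)\,dx .
\end{equation}
Let $s$ be the parameter of $\tilde v_h$. Since $|s|\ge8$, we have $sDu_*\in K_1$ in $B_4$. Hence $F^s(Du_*)=0$ in $B_4$, and by \eqref{tay} we have $F^s(Du_*+\eta)\le C\Psi(\eta)$ in $R(2,3)$.

Put $\Theta(t):=\int_{B_t}W(D\tilde v_h)$. Let $2\le r_1<r_2\le3$ and $\varrho:=(r_2-r_1)/3$, and let $\chi$ be a cut-off function between $B_{r_1+\varrho}$ and $B_{r_2-\varrho}$. Compare $\tilde v_h$ with $u_*+(1-\chi)\tilde\varphi_h$ in $B_{r_2-\varrho}$, and then use Lemma \ref{gard}. We get
\[
\Theta(r_1)\le C\int_{R(r_1+\varrho,r_2-\varrho)}\Psi(D\tilde\varphi_h)\,dx+\frac{C\Xi_h}{\varrho^2}\le C\big(\Theta(r_2)-\Theta(r_1)\big)+\frac{C\Xi_h}{\varrho^2}.
\]
Lemma \ref{hole} gives $\Theta(2)\le C\Xi_h$. A second use of Lemma \ref{gard}, on $R(\frac14,2)$ with $\varrho=\frac14$, proves \eqref{cacc}.

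\step4{Conclusion.}
By \eqref{b1}, the second term of $\Xi_h$ is at most $C(\tau)\lambda_h^3$. So \eqref{b2} and \eqref{cacc} give
\[
\limsup_{h\to\infty}\lambda_h^{-2}U(\tilde v_h)\le C\tau^{2\sigma}.
\]
Since also $|\lambda_ha|+|\lambda_hy|\le C\lambda_h$, we reach a contradiction if $c_*>C$.
\end{proof}

\section{Proof of the Main Theorems}

Put $\gamma:=-\alpha/2>0$. We first iterate the decay estimate.

\begin{Lem}\label{iter}
There is $\lambda>0$ such that every $\lambda^3$-minimizer $u$ with $U(u)\le\lambda^2$ satisfies \eqref{blow} at some $x_0\in B_{1/4}$.
\end{Lem}

\begin{proof}
Fix $\tau\le\frac1{16}$ with $c_*\tau^{2\sigma}\le1$. Then take $\lambda\le\bar\lambda(\tau)$ with $c_*\lambda\le\min\{\frac18,1-\tau^\gamma\}$. The map $u_*$ is not constant on $R(\frac12,1)$. So, by Poincar\'e's inequality, we may also assume that
\begin{equation}\label{osc}
U(v)\le\lambda^2\quad\Longrightarrow\quad\inf_b\avg_{B_1}|v-b|\,dx\ge c .
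\end{equation}
Starting from $v_0:=u$, Proposition \ref{decay} produces $\lambda^3$-minimizers $v_{j+1}=v_j^{\tau,a'_j,y_j}$ with
\[
U(v_j)\le\lambda^2,\qquad|1+a'_j|\ge\tau^\gamma,\qquad|y_j|\le\tfrac18 .
\]
Put $z_j:=\sum_{k<j}\tau^ky_k$ and $\Lambda_j:=\tau^{j\beta}\prod_{k<j}(1+a'_k)$. Then
\[
u(z_j+\tau^jx)=\Lambda_jv_j(x)\quad\text{for }x\in B_1,\qquad|\Lambda_j|\ge\tau^{j(\alpha+\gamma)}=\tau^{-j\gamma}.
\]
The discs $B_{\tau^j}(z_j)$ are nested and shrink to a point $x_0\in B_{1/4}$. Given $r\le\frac12$, choose $j$ with $2\tau^j\le r<2\tau^{j-1}$. Then $B_{\tau^j}(z_j)\subset B_r(x_0)$, and \eqref{blow} follows from \eqref{osc} applied to $v_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u_0:=u_*|_{\partial B_1}$ and $F:=F_0+\varepsilon J$, with $\varepsilon>0$ small. Since $J$ is convex, (i) follows from Proposition \ref{constr}.

Let $f$ and $u$ be as in (ii). Since $|f-F_0|\le2\varepsilon(1+|\xi|^p)$, the map $u$ is a $2\varepsilon$-minimizer, with $s=1$. By the trace theorem there is $g\in W^{1,p}(B_2;\R^N)$ with $\|g\|_{W^{1,p}}\le C\varepsilon$ and $u-u_*-g\in W^{1,p}_0(B_1;\R^N)$. Applying \eqref{R1} with $\xi=0$ to this difference, and then \eqref{hold}, we obtain
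\[
\int_{B_1}|Du|^p\,dx\le C\Big(1+\int_{B_1}W(Du)\,dx\Big).
\]
Now compare $u$ with $u_*+g$. By \eqref{tay} we have $F_0(Du_*+Dg)\le C|Dg|^p$ in $B_1$, and therefore
\[
c\int_{B_1}W(Du)\,dx\le\int_{B_1}F_0(Du)\,dx\le C\varepsilon\Big(1+\int_{B_1}|Du|^p\,dx\Big).
\]
For small $\varepsilon$ it follows that $\int_{B_1}W(Du)\,dx\le C\varepsilon$.

Extend $u$ to $B_2$ by $u_*+g$. The map $2^{-\beta}u(2\,\cdot)$ has excess at most $C\varepsilon$. Proposition \ref{prop}, applied to this map, gives $U(u)\le C\varepsilon$. If $\varepsilon$ is so small that $C\varepsilon\le\lambda^2$ and $2\varepsilon\le\lambda^3$, Lemma \ref{iter} yields \eqref{blow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Keep $E$ fixed and put $f(x,\xi):=F(\xi)+\one_E(x)G(\xi)$. The map $u$ minimizes $\int f(x,Dv)$ under compactly supported variations, and by density it does so in $u+W^{1,p}_0$. Since $L_2\le\varepsilon$, Theorem \ref{main} gives \eqref{blow}. By Poincar\'e's inequality,
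\begin{equation}\label{low}
\int_{B_r(x_0)}|Du|^p\,dx\ge c\,r^{2-p-p\gamma}.
\end{equation}
The exponent is less than one, so \eqref{morrey} fails.

Suppose now that $G(\xi)\ge\ell|\xi|^p$ and that $E$ contains a disc centered at $x_0$, up to a null set. For small $r$, comparison with $(u,E\setminus B_r(x_0))$ gives $\ell\int_{B_r(x_0)}|Du|^p\,dx\le2\pi\Lambda r$. This contradicts \eqref{low}.
\end{proof}

\begin{Rem}
For $n\ge3$ and $1<p<2$, write $\xi=(\xi',\xi'')$ with $\xi'\in\R^{N\times2}$. By Fubini's theorem, the smooth coercive integrand $F(\xi')+\jp{\xi''}^p$ satisfies \eqref{F1} and \eqref{F2}. A planar minimizer for $F$ with datum $u_0$, regarded as a map on $B_1\times(-1,1)^{n-2}$, minimizes the corresponding integral. It is unbounded along a set of codimension two.
\end{Rem}

\end{document}
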